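\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Monotone selections of star-subgradients\\ for quasiconvex equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection methods for quasiconvex equilibrium problems use star-subgradients of unit length. We ask whether another choice of lengths makes the star-subgradients a monotone operator. We give a necessary and sufficient condition, and we answer positively, by explicit formulas, for two classes: minimization of a pseudoconvex function with Lipschitz gradient on a compact convex set, and affine fractional bifunctions that are pseudomonotone on an open convex set. The first result holds even when no increasing transform of the function is convex. The second rests on the fact that a pseudomonotone affine operator becomes monotone after division by a power of an affine function. The answer can be negative for H\"older gradients, and for analytic strongly monotone bifunctions in the plane. As an application, we obtain a convergent parallel algorithm that needs no paramonotonicity.
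\end{abstract}

\section{Introduction}
Let $U\subseteq\R^n$ be open and convex, let $C\subseteq U$ be nonempty, closed and convex, and let $f:U\times U\to\R$ vanish on the diagonal. We are concerned with the equilibrium problem
$$\textnormal{Find } x^*\in C:\ f(x^*,y)\ge 0\quad\forall y\in C.\eqno(EP)$$
If $f$ is monotone and $f(x,.)$ is convex, the subgradients of $f(x,.)$ at $x$ form a monotone operator, and $(EP)$ is a monotone variational inequality. If $f(x,.)$ is only quasiconvex, the subdifferential is replaced by the star-subdifferential
$$\partial_2^*f(x,x):=\{g\in\R^n:\ \ip{g}{y-x}<0\ \textnormal{ whenever } y\in U,\ f(x,y)<0\}.$$
Yen and Muu used it to construct a projection method \cite{YM1}, and then a parallel method for $C=C_1\cap\dots\cap C_m$ \cite{YM2}. Their convergence theorem for the parallel method assumes pseudomonotonicity, paramonotonicity and bounded iterates. Unless the solution is unique, it gives only a subsequence converging to a solution. The two special cases discussed in \cite{YM2} are optimization, where $f(x,y)=\varphi(y)-\varphi(x)$, and the affine fractional bifunction
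\begin{equation}\label{af}
f(x,y)=\Big\langle Ax+b,\ \frac{A_1y+b_1}{\ell(y)}-\frac{A_1x+b_1}{\ell(x)}\Big\rangle,\qquad \ell(x):=c^Tx+d>0\ \textnormal{ on } U.
\end{equation}

The star-subdifferential is a cone, so the length of a star-subgradient is free. In \cite{YM1,YM2} it is set equal to one. This leads to our question: \emph{can the lengths be chosen so that the star-subgradients form a monotone operator?} Monotonicity, unlike pseudomonotonicity, survives the introduction of Lagrange multipliers for the sets $C_i$. A positive answer therefore makes the usual splitting methods available.

For optimization, the obvious attempt is to take the gradient of a convex increasing transform of $\varphi$. Since de Finetti and Fenchel it has been known that such a transform may not exist, even for the function $x_2/x_1$; see \cite{Fe,Kan,Kr,SZ}. We do not require the operator to be a gradient, and this changes the answer. We prove that for \emph{every} pseudoconvex $\varphi$ with Lipschitz gradient, the operator
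$$\theta(\varphi(x))\,\frac{\nabla\varphi(x)}{\|\nabla\varphi(x)\|^2}$$
is monotone on a given compact convex set for a suitable function $\theta$ (Theorem \ref{opt}). We also prove that the bifunction (\ref{af}) has monotone star-subgradients as soon as it is pseudomonotone on $U$ (Theorem \ref{frac}). For general bifunctions, even analyticity and strong monotonicity are not enough (Example \ref{ex2}).

The closest earlier work is the following. Operators that differ by a positive factor were studied as equivalent operators by Hadjisavvas \cite{Ha}. For finite demand data, John \cite{Jo} related the existence of monotone rescalings to concave nontransitive preferences. Crouzeix and Rapcs\'ak \cite{CR} studied rescalings that are gradients of convex or pseudoconvex functions. Monotone rescalings are known for linear fractional objectives (see e.g.\ \cite{YP}), for pseudoconvex quadratic functions \cite{ADSZ}, and for operators $F$ such that both $F$ and $-F$ are pseudomonotone on $\R^n$ \cite{BHS}. Pseudomonotone affine operators were characterized by Crouzeix and Schaible \cite{CS}. To our knowledge, Theorems \ref{opt}--\ref{frac} and the counterexamples are new.

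Section 2 collects the preliminary facts. Section 3 contains the existence criterion and the main theorems. Section 4 applies them to a parallel algorithm, and Section 5 gives the counterexamples.

\section{Preliminaries on Star-Subgradients and Pseudomonotone Operators}
We begin with the standard definitions.

\begin{definition}
A differentiable function $\varphi:U\to\R$ is \emph{pseudoconvex} if $\varphi(y)<\varphi(x)$ implies $\ip{\nabla\varphi(x)}{y-x}<0$. An operator $F$ is \emph{monotone} on a set $D$ if $\ip{F(y)-F(x)}{y-x}\ge0$ for all $x,y\in D$. It is \emph{pseudomonotone} on $D$ if
$$\ip{F(x)}{y-x}\ge0\ \Rightarrow\ \ip{F(y)}{y-x}\ge0\qquad\forall x,y\in D.$$
A bifunction $f$ is \emph{pseudomonotone} on $D$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in D$.
\end{definition}

By contraposition, a pseudomonotone operator also satisfies the displayed implication with both inequalities strict. Pseudoconvex functions are quasiconvex, and their critical points are global minimizers. A differentiable function is pseudoconvex if and only if its gradient is pseudomonotone \cite{Ka}.

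\begin{definition}
A \emph{monotone selection} for $f$ on $D\subseteq U$ is a monotone operator $T:D\to\R^n$ such that $T(x)\in\partial_2^*f(x,x)$ for every $x\in D$.
\end{definition}

\begin{lemma}\label{ray}
Suppose that each $f(x,.)$ is pseudoconvex on $U$, and let $F(x)$ be its gradient at $x$. Then $\partial_2^*f(x,x)$ equals $\{tF(x):t>0\}$ if $F(x)\ne0$, and $\R^n$ otherwise. Moreover, if $T=\mu F$ for a function $\mu>0$, then $(EP)$ has the same solutions as the problem
$$\textnormal{Find } x^*\in C:\ \ip{T(x^*)}{y-x^*}\ge0\quad\forall y\in C.\eqno(VI)$$
\end{lemma}
\begin{proof}
If $f(x,y)<0$, then $\ip{F(x)}{y-x}<0$. Conversely, if $\ip{F(x)}{h}<0$, then $f(x,x+th)<0$ for small $t>0$. These two facts show that $(EP)$ and $(VI)$ are equivalent. They also show that $g\in\partial_2^*f(x,x)$ exactly when $\ip gh<0$ for all $h$ with $\ip{F(x)}h<0$, which is the first assertion.
\end{proof}

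Both of our constructions use the next inequality. It comes from the classical first-order condition for pseudomonotonicity.

\begin{lemma}\label{square}
Let $F$ be pseudomonotone on $U$ and differentiable at $x$, and let $B$ be the symmetric part of its Jacobian $F'(x)$. If $\ip{F(x)}v\ne0$, then for every $h\in\R^n$,
$$\ip{Bh}h-2s\ip{Bv}h\ \ge\ -s^2\ip{Bv}v,\qquad\textnormal{where } s:=\frac{\ip{F(x)}h}{\ip{F(x)}v}.$$
\end{lemma}
\begin{proof}
The vector $w=h-sv$ is orthogonal to $F(x)$. Hence $\ip{F(x+tw)}w\ge0$ for small $t>0$. Dividing by $t$ and letting $t\to0$ gives $\ip{Bw}w\ge0$, which is the stated inequality.
\end{proof}

\begin{lemma}\label{ae}
Let $T$ be locally Lipschitz on an open convex set $V$. If the symmetric part of $T'$ is positive semidefinite almost everywhere, then $T$ is monotone on $V$. If $\|T'\|\le\beta$ almost everywhere, then $T$ is $\beta$-Lipschitz on $V$.
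\end{lemma}
\begin{proof}
Near a given segment in $V$, the mollifications of $T$ satisfy the same bounds at every point. Integrate along the segment and pass to the limit.
\end{proof}

Finally, we recall the Perron--Frobenius theorem for cones.

\begin{lemma}[{\cite[Chapter 1, Theorem 3.2]{BP}}]\label{PF}
Let $K$ be a closed convex pointed cone with nonempty interior in a finite-dimensional space. If a linear map sends $K$ into $K$, then its spectral radius is an eigenvalue, with an eigenvector in $K$.
\end{lemma}

\section{Monotone Selections and Their Existence}
By Lemma \ref{ray}, we must find a function $\mu>0$ such that $\mu F$ is monotone. We first identify the only obstruction.

Let $F$ be pseudomonotone on a set $D$. A finite sequence $x^0,\dots,x^N$ in $D$ is called a \emph{chain} if $\ip{F(x^{i-1})}{x^i-x^{i-1}}>0$ for $i=1,\dots,N$. Its \emph{gain} is the positive number
\begin{equation}\label{gain}
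\prod_{i=1}^N\frac{\ip{F(x^{i-1})}{x^i-x^{i-1}}}{\ip{F(x^i)}{x^i-x^{i-1}}},
\end{equation}
taken to be $1$ if $N=0$. The proof of the following criterion adapts Rockafellar's construction of potentials, in the path-bounded form of \cite{ASW}.

\begin{proposition}\label{chain}
(i) If $\mu>0$ and $\mu F$ is monotone on $D$, then every chain from $x$ to $y$ has gain at most $\mu(y)/\mu(x)$.

(ii) Let $D$ be open and $F$ continuous. Then such a function $\mu$ exists if and only if, for each pair $x,y\in D$, the gains of the chains from $x$ to $y$ are bounded above.
\end{proposition}
\begin{proof}
(i) Monotonicity for the pair $x^{i-1},x^i$ says exactly that the $i$-th factor in (\ref{gain}) is at most $\mu(x^i)/\mu(x^{i-1})$.

(ii) Only sufficiency remains. Let $\Phi(x,y)\in[-\infty,+\infty)$ be the supremum of the logarithms of the gains of the chains from $x$ to $y$. Concatenation gives $\Phi(x,y)+\Phi(y,z)\le\Phi(x,z)$, and hence $\Phi(x,x)=0$.

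Let $\{y^j\}$ be dense in $D$. We choose real numbers $u_j$ one at a time so that $u_j-u_i\ge\Phi(y^i,y^j)$ for all $i,j$. At step $k$ this is possible because the earlier choices imply
$$\max_{i<k}\,[u_i+\Phi(y^i,y^k)]\ \le\ \min_{j<k}\,[u_j-\Phi(y^k,y^j)],$$
where the left side is not $+\infty$ and the right side is not $-\infty$.

For $F(x)\ne0$ put $u(x):=\sup_i[u_i+\Phi(y^i,x)]$. By continuity and density there is a chain of the form $y^i,x,y^j$, so
$$-\infty<u(x)\le u_j-\Phi(x,y^j)<+\infty.$$
Also $u(y)\ge u(x)+\Phi(x,y)$. Set $\mu=e^u$, and $\mu=1$ at the zeros of $F$. If $x,y$ or $y,x$ is a chain, the last inequality gives monotonicity for this pair. Otherwise $\ip{F(x)}{y-x}\le0\le\ip{F(y)}{y-x}$, and monotonicity for the pair is automatic.
\end{proof}

We now show that the obstruction is absent under either of the following assumptions.

\medskip
\textbf{Assumptions}
\begin{enumerate}
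\item[(B1)] $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi$ is pseudoconvex on $U$ and $\nabla\varphi$ is locally Lipschitz;
\item[(B2)] $f$ has the form (\ref{af}) and is pseudomonotone on $U$.
\end{enumerate}

\begin{theorem}\label{opt}
Assume (B1), and let $D\subset U$ be compact and convex. Then there is a function $\theta$ such that
\begin{equation}\label{Topt}
T(x):=\theta(\varphi(x))\,\frac{\nabla\varphi(x)}{\|\nabla\varphi(x)\|^2},\qquad T(x):=0\ \textnormal{ if }\nabla\varphi(x)=0,
\end{equation}
is a Lipschitz continuous monotone selection on $D$. If $\nabla\varphi$ is $L$-Lipschitz and $\|\nabla\varphi\|\ge\sigma>0$ on a neighborhood of $D$, one can take $\theta(t)=e^{Lt/\sigma^2}$.
\end{theorem}
\begin{proof}
Enlarging $D$ slightly, we may assume that it has nonempty interior. Write $F=\nabla\varphi$, and let $L$ be a Lipschitz constant of $F$ on $D$. Put $Z:=\{x\in D:F(x)=0\}$. We look for a positive function $\theta$ of class $C^1$ on $\varphi(D\setminus Z)$ and a number $\beta$ such that
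\begin{equation}\label{cond}
\frac{L\,\theta(\varphi(x))}{\|F(x)\|^2}\ \le\ \theta'(\varphi(x))\ \le\ \beta\qquad\forall x\in D\setminus Z.
\end{equation}

Suppose that (\ref{cond}) holds. The operator $T$ is locally Lipschitz on $(\operatorname{int}D)\setminus Z$. At almost every point of this set, $H=F'(x)$ exists and is symmetric, with $\|H\|\le L$. With $v=F(x)/\|F(x)\|$ we have
$$T'(x)=\theta'\,vv^T+\frac{\theta}{\|F(x)\|^2}\,(I-2vv^T)H,$$
where $\theta$ and $\theta'$ are evaluated at $\varphi(x)$. Let $h\in\R^n$ and $s=\ip vh$. By Lemma \ref{square} and (\ref{cond}),
\begin{eqnarray*}
\ip{T'(x)h}h&=&\theta's^2+\frac{\theta}{\|F(x)\|^2}\big[\ip{Hh}h-2s\ip{Hv}h\big]\\
&\ge&s^2\Big[\theta'-\frac{\theta\,\ip{Hv}v}{\|F(x)\|^2}\Big]\ \ge\ 0.
\end{eqnarray*}
Since $I-2vv^T$ is orthogonal, we also have $\|T'(x)\|\le2\beta$. Thus Lemma \ref{ae} yields
\begin{equation}\label{two}
\ip{T(y)-T(x)}{y-x}\ge0,\qquad\|T(y)-T(x)\|\le2\beta\|y-x\|
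\end{equation}
whenever $[x,y]\subset(\operatorname{int}D)\setminus Z$. It remains to construct $\theta$ and to extend (\ref{two}) to $D$.

\textbf{Case 1:} $Z=\emptyset$. For any positive lower bound $\sigma$ of $\|F\|$ on $D$, the function $\theta(t)=e^{Lt/\sigma^2}$ satisfies (\ref{cond}) for some $\beta$. Then (\ref{two}) extends to $D$ by continuity.

\textbf{Case 2:} $Z\ne\emptyset$. Subtracting a constant, we may assume that $\min_U\varphi=0$, so that $Z=\{x\in D:\varphi(x)=0\}$. Let $\bar t:=\max_D\varphi$. If $\bar t=0$, then $T=0$. Otherwise $L>0$, and for $0<t\le\bar t$ we define
$$\sigma(t):=\min\{\|F(x)\|:\ x\in D,\ \varphi(x)\ge t\}.$$
This function is positive and nondecreasing. With $c_0:=\max\{L\bar t,\sigma(\bar t)^2\}$, put
$$\rho(t):=\frac1{c_0}\int_0^t\sigma(s)^2ds,\qquad\theta(t):=\exp\Big(-\int_t^{\bar t}\frac{ds}{\rho(s)}\Big).$$
Then $\rho$ is $1$-Lipschitz, $0<\rho\le\sigma^2/L$, and $\theta'=\theta/\rho$. Since $\sigma(\varphi(x))\le\|F(x)\|$, the first inequality in (\ref{cond}) holds. The function $\theta'$ is locally Lipschitz, and $\theta''=\theta(1-\rho')/\rho^2\ge0$ almost everywhere. So the second inequality holds with $\beta=\theta'(\bar t)$.

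From (\ref{cond}) we obtain
\begin{equation}\label{nearZ}
\|T(x)\|\le\frac\beta L\|F(x)\|\le\beta\|x-z\|\qquad\forall x\in D,\ z\in Z.
\end{equation}
In particular, $T$ is continuous on $D$. Suppose that a segment $[x,y]\subset D$ contains a point $z\in Z$. Then (\ref{nearZ}) gives $\|T(y)-T(x)\|\le\beta\|y-x\|$. Pseudomonotonicity and $F(z)=0$ give $\ip{T(x)}{x-z}\ge0$. Hence $\ip{T(x)}{x-y}\ge0$, which is also true if $x=z$. In the same way $\ip{T(y)}{y-x}\ge0$. Therefore (\ref{two}) holds on $\operatorname{int}D$, and by continuity on $D$.
\end{proof}

{\bf Remark.} A positive multiple of a monotone operator is pseudomonotone. So the theorem contains a characterization: a function with $L$-Lipschitz gradient and $\|\nabla\varphi\|\ge\sigma>0$ on $U$ is pseudoconvex \emph{if and only if} $e^{L\varphi/\sigma^2}\nabla\varphi/\|\nabla\varphi\|^2$ is monotone on $U$.

\medskip
Under (B2) there is in general no objective function, and the multiplier comes from an eigenvector. We first treat affine operators. Step 1 below belongs to the known theory \cite{CS} and is included for completeness.

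\begin{theorem}\label{aff}
Let $F(x)=Mx+q$ be pseudomonotone, but not monotone, on a nonempty open convex set $U$. Then there exist $v\in\R^n$ and $\gamma\in(0,2]$ such that
\begin{equation}\label{eig}
(M+M^T)v=\gamma M^Tv,\qquad\ip{Mv}v\le0,\qquad\ip{F(x)}v>0\quad\forall x\in U.
\end{equation}
For any such pair, the operator $T(x):=\ip{F(x)}v^{-\gamma}F(x)$ is monotone on $U$.
\end{theorem}
\begin{proof}
Write $M=B+W$ with $B$ symmetric and $W$ skew-symmetric, and let $Q(h):=\ip{Bh}h$.

\textbf{Step 1: a cone.} Since $F$ is not monotone, $Q$ takes a negative value. As in the proof of Lemma \ref{square}, $Q\ge0$ on $F(x)^\perp$ for every $x\in U$. Hence $B$ has exactly one negative eigenvalue, counted with multiplicity. The set $\{Q<0\}$ is therefore the disjoint union of two open convex cones $\Lambda$ and $-\Lambda$. The function $\ip{F(x)}h$ has no zero on the connected set $U\times\Lambda$. Exchanging the two cones if necessary, we get
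\begin{equation}\label{pos}
\ip{F(x)}h>0\qquad\forall x\in U,\ h\in\Lambda.
\end{equation}

Let $w\in\ker B$. Since $\Lambda+\R w=\Lambda$, (\ref{pos}) forces $\ip{F(x)}w=0$ on $U$. Thus $M^Tw=0$, and so $Ww=0$. By skew-symmetry, $W$ maps $\R^n$ into $E:=(\ker B)^\perp$. On $E$ the map $B$ is invertible. The closure $K$ of $\Lambda\cap E$ is a closed convex pointed cone with nonempty interior in $E$.

\textbf{Step 2: the eigenvector.} Define $N:=-B^{-1}W$ on $E$. Since $\ip{BNh}h=0$, the flow $e^{tN}$ preserves $Q$. By continuity in $t$, it maps $\Lambda\cap E$ into itself, and hence $K$ into $K$. For $r>\|N\|$, the operator
$$(rI-N)^{-1}=\int_0^\infty e^{-rt}e^{tN}dt$$
then maps $K$ into $K$ as well. By Lemma \ref{PF}, there are $v\in K\setminus\{0\}$ and $\kappa\in\R$ such that $Nv=\kappa v$ and $1/(r-\kappa)$ is the spectral radius of $(rI-N)^{-1}$. In particular, $\kappa$ is the largest real eigenvalue of $N$. Transposition on $E$ gives
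$$\det(\kappa B-W)=\det(\kappa B+W)=0,$$
so $-\kappa$ is also an eigenvalue of $N$. Therefore $\kappa\ge0$.

Now $M^Tv=Bv-Wv=(1+\kappa)Bv\ne0$. This gives the equation in (\ref{eig}) with $\gamma=2/(1+\kappa)\in(0,2]$. Since $v\in K$, we have $Q(v)\le0$. By (\ref{pos}), the affine function $p(x):=\ip{F(x)}v$ is nonnegative on $U$. Its gradient $M^Tv$ is nonzero and $U$ is open, so $p>0$ on $U$.

\textbf{Step 3: monotonicity.} Let $v,\gamma$ satisfy (\ref{eig}), and keep the notation $p(x)=\ip{F(x)}v$. For $x\in U$, $h\in\R^n$ and $s=\ip{F(x)}h/p(x)$, Lemma \ref{square} gives
$$p(x)^\gamma\ip{T'(x)h}h=Q(h)-\gamma s\ip{M^Tv}h=Q(h)-2s\ip{Bv}h\ge-s^2Q(v)\ge0.$$
The conclusion follows from Lemma \ref{ae}.
\end{proof}

For the bifunction (\ref{af}), put
$$g(x):=A_1^T(Ax+b)-\frac{\ip{Ax+b}{A_1x+b_1}}{\ell(x)}\,c.$$
The function $y\mapsto\ell(y)f(x,y)$ is affine, vanishes at $x$, and has gradient $g(x)$. Thus
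\begin{equation}\label{fg}
f(x,y)=\frac{\ip{g(x)}{y-x}}{\ell(y)}.
\end{equation}
In particular, $f(x,.)$ is linear fractional, hence pseudoconvex, and its gradient at $x$ is $g(x)/\ell(x)$.

\begin{theorem}\label{frac}
The bifunction (\ref{af}) is pseudomonotone on $U$ if and only if there are an affine function $p$, positive on $U$, and a number $\gamma\in[0,2]$ such that
\begin{equation}\label{Tfrac}
T(x):=\Big(\frac{\ell(x)}{p(x)}\Big)^{\gamma}g(x)
\end{equation}
is a monotone selection on $U$.
\end{theorem}
\begin{proof}
If $T$ is monotone, then $g$ is pseudomonotone, and so is $f$ by (\ref{fg}).

Conversely, assume (B2). Let $\Pi:=\{z\in\R^{n+1}:\ip{(c,d)}z=1\}$ and $\hat x:=(x,1)/\ell(x)\in\Pi$. The set $\hat U:=\{\hat x:x\in U\}$ is the intersection of $\Pi$ with the open convex cone generated by $U\times\{1\}$. Hence it is convex and open in $\Pi$. Let $\hat F(z)$ be the component of $[A_1\ b_1]^T[A\ b]z$ parallel to $\Pi$. Then
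$$f(x,y)=\ell(x)\,\ip{\hat F(\hat x)}{\hat y-\hat x}.$$
After identifying $\Pi$ isometrically with $\R^n$, we see that $\hat F$ is a pseudomonotone affine operator on $\hat U$.

By Theorem \ref{aff}, $\hat T:=\hat p^{-\gamma}\hat F$ is monotone on $\hat U$ for some positive affine function $\hat p$ and some $\gamma\in[0,2]$. (If $\hat F$ is already monotone, take $\hat p=1$ and $\gamma=0$.) Every affine function on $\Pi$ is the restriction of a linear function on $\R^{n+1}$. Hence $\hat p(\hat x)=p(x)/\ell(x)$ with $p$ affine and positive on $U$. Define $T$ by (\ref{Tfrac}). Then (\ref{fg}) gives
$$\ip{T(x)}{y-x}=\ell(x)\ell(y)\,\ip{\hat T(\hat x)}{\hat y-\hat x}.$$
The factor $\ell(x)\ell(y)$ is symmetric. Adding the same identity with $x$ and $y$ exchanged, we arrive at
$$\ip{T(y)-T(x)}{y-x}=\ell(x)\ell(y)\,\ip{\hat T(\hat y)-\hat T(\hat x)}{\hat y-\hat x}\ge0.$$
Finally, $T(x)\in\partial_2^*f(x,x)$ by Lemma \ref{ray}.
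\end{proof}

\section{A Parallel Extragradient Algorithm and Its Convergence}
Let $C=C_1\cap\dots\cap C_m$ with $m\ge2$ and each $C_i$ closed and convex. We assume (B1) or (B2), together with
\begin{enumerate}
\item[(B3)] $C_1$ is a compact subset of $U$, and the relative interiors of the sets $C_i$ have a common point.
\end{enumerate}
Let $T$ be the selection (\ref{Topt}) or (\ref{Tfrac}) on $C_1$. It is monotone there, and Lipschitz with some constant $L_T$. We can therefore apply Korpelevich's method \cite{Ko} to the usual product-space formulation. For
$$z=(x_1,\dots,x_m,u_2,\dots,u_m)\in\Omega:=C_1\times\dots\times C_m\times(\R^n)^{m-1},$$
define
$$\mathcal T(z):=\Big(T(x_1)+\sum_{i=2}^mu_i,\ -u_2,\dots,-u_m,\ x_2-x_1,\dots,x_m-x_1\Big).$$
The projection $P_\Omega$ consists of $m$ independent projections onto the sets $C_i$.

\medskip
\noindent\textbf{Algorithm 1.} Fix $0<\alpha\le1/(2L_T+2\sqrt m)$.

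\noindent\textbf{Initial Step:} choose $z^0\in\Omega$.

\noindent\textbf{Step $k$ ($k=0,1,\dots$):} compute
$$w^k=P_\Omega\big(z^k-\alpha\mathcal T(z^k)\big),\qquad z^{k+1}=P_\Omega\big(z^k-\alpha\mathcal T(w^k)\big).$$

Put $\bar w^k:=\frac1k\sum_{j<k}w^j$, and let $x^k$ and $\bar x^k$ be the first blocks of $z^k$ and $\bar w^k$.

\begin{theorem}
Under (B3) and either (B1) or (B2):

(i) the whole sequence $\{x^k\}$ converges to a solution of $(EP)$;

(ii) there is a constant $\Gamma$ such that, for every $k\ge1$,
$$\max_i\operatorname{dist}(\bar x^k,C_i)\le\frac\Gamma k,\qquad\max_{y\in C}\ip{T(y)}{\bar x^k-y}\le\frac\Gamma k.$$
\end{theorem}
\begin{proof}
We use a classical result. Suppose that $\mathcal T$ is monotone and $\mathcal L$-Lipschitz on a closed convex set $\Omega$, that its variational inequality is solvable, and that $0<\alpha\le1/(2\mathcal L)$. Then $z^k$ converges to a solution \cite{Ko}, and by \cite{Ne},
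\begin{equation}\label{erg}
\ip{\mathcal T(z)}{\bar w^k-z}\le\frac{\|z^0-z\|^2}{2\alpha k}\qquad\forall z\in\Omega.
\end{equation}

(i) Our operator $\mathcal T$ is the sum of $(T(x_1),0,\dots,0)$ and a skew-symmetric linear map of norm $\sqrt m$. So it is monotone and $(L_T+\sqrt m)$-Lipschitz. A point $z$ solves its variational inequality exactly when
$$x_1=\dots=x_m=:x,\qquad u_i\in N_{C_i}(x)\ \ (i\ge2),\qquad-T(x)-\sum_{i=2}^mu_i\in N_{C_1}(x),$$
where $N_{C_i}$ is the normal cone. By (B3), $N_C=\sum_iN_{C_i}$ on $C$ \cite[Corollary 23.8.1]{Ro}. Hence the points $x$ arising in this way are exactly the solutions of $(VI)$. Such solutions exist because $T$ is continuous and $C$ is compact. Assertion (i) now follows from Lemma \ref{ray}.

(ii) For the second bound, take $z=(y,\dots,y,0,\dots,0)$ in (\ref{erg}). For the first, note that $\bar x^k\in C_1$ and let $i\ge2$. Fix a solution $z^*$, and form $z$ by adding a unit vector $e$ to its block $u_i$. Then
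$$\ip{\mathcal T(z)}{\bar w^k-z}=\ip{\mathcal T(z^*)}{\bar w^k-z^*}+\ip e{\bar x^k-\bar w_i^k}\ge\ip e{\bar x^k-\bar w_i^k},$$
where the block $\bar w_i^k$ lies in $C_i$. Apply (\ref{erg}) and maximize over $e$.
\end{proof}

{\bf Remark.} Compared with \cite{YM2}, the stepsize is constant, and neither paramonotonicity nor uniqueness of the solution is needed. On the other hand, \cite{YM2} covers nonsmooth bifunctions, needs pseudomonotonicity only on $C$, and does not use (B3). The constant $L_T$ may be large.

\section{Counterexamples}
The first example shows that in Theorem \ref{opt} one cannot replace ``Lipschitz'' by ``H\"older'', or ``pseudoconvex'' by ``quasiconvex''.

\begin{example}\label{ex1}
Let $U=\{x\in\R^2:x_1>-1/3\}$ and $D=[0,1]\times[-3,3]$. \emph{For every $\nu\in(0,1)$ there is a pseudoconvex function $\varphi$ on $U$, with locally $\nu$-H\"older and nowhere vanishing gradient, such that $\varphi(y)-\varphi(x)$ has no monotone selection on $D$. There is also a quasiconvex $C^\infty$ function with no monotone selection on $D$.}

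Choose $a\ge1$ with $a/(a+1)\ge\nu$, and put
$$\zeta(s):=|s|^a\sin(|s|^{-a}),\quad\zeta(0):=0,\qquad\xi(t):=\int_0^t(2+\zeta(s))\,ds.$$
Then $1\le\xi'\le3$. For $0<|s|\le1$ we have $|\zeta(s)|\le|s|^a$ and $|\zeta'(s)|\le2a/|s|$. Given $0\le s<t\le1$, use the first bound if $t-s\ge t^{a+1}/2$ and the second otherwise. This shows that $\xi'$ is locally H\"older with exponent $a/(a+1)$. Moreover, $\zeta$ takes the values $(-1)^j/(j\pi+\pi/2)$ along a sequence decreasing to $0$. Hence $\log\xi'$ has infinite variation on $[-1,1]$.

For $x\in U$, define $t=\varphi(x)$ by
$$x_2=(1-x_1)t+x_1\xi(t).$$
The derivative of the right side with respect to $t$ is at least $1/3$. Thus $\varphi$ is well defined, and
$$\nabla\varphi(x)=\frac{F(x)}{1-x_1+x_1\xi'(t)},\qquad\textnormal{where }F(x):=(t-\xi(t),1).$$
So $\nabla\varphi$ has the stated regularity. We also have
\begin{equation}\label{line}
\ip{F(x)}{y-x}=y_2-(1-y_1)t-y_1\xi(t).
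\end{equation}
This number has the sign of $\varphi(y)-\varphi(x)$, so $\varphi$ is pseudoconvex.

For $N\ge2$ let $t_i=-1+2i/N$, and let $m_i$ be the mean of $\xi'$ on $[t_{i-1},t_i]$. Put $x^i=(1,\xi(t_i))$ if $0<i<N$ and $m_i>m_{i+1}$, and $x^i=(0,t_i)$ otherwise. Since $\varphi(x^i)=t_i$, this is a chain for $F$ in $D$ from $(0,-1)$ to $(0,1)$. For $0<i<N$, by (\ref{line}), the two numbers
$$\ip{F(x^{i-1})}{x^i-x^{i-1}}\quad\textnormal{and}\quad\ip{F(x^{i+1})}{x^{i+1}-x^i}$$
equal $2m_i/N$ and $2m_{i+1}/N$ for the first choice of $x^i$. Both equal $2/N$ for the second choice, as do the two remaining terms of (\ref{gain}). The logarithm of the gain is therefore
$$\sum_{i=1}^{N-1}\max\{\log m_i-\log m_{i+1},0\}\ \ge\ \frac12\Big(\sum_{i=1}^{N-1}|\log m_i-\log m_{i+1}|-\log3\Big).$$
The step functions with values $\log m_i$ converge uniformly to $\log\xi'$. By lower semicontinuity of the variation, the right side tends to $+\infty$ as $N\to\infty$. By Lemma \ref{ray} and Proposition \ref{chain}(i), there is no monotone selection on $D$.

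For the second assertion, let $\chi(t)=\operatorname{sign}(t)e^{-1/t^2}$ and $\chi(0)=0$. Off the line $x_2=0$, the function $\varphi$ is of class $C^\infty$. Near each point of this line, $|\varphi|$ is comparable to $|x_2|$, and each derivative of $\varphi$ grows at most like a power of $1/|\varphi|$. Hence $\chi\circ\varphi$ is of class $C^\infty$ on $U$. It has the same strict level sets as $\varphi$, so it is quasiconvex and has the same star-subdifferentials.
\end{example}

The second example satisfies all the assumptions (A1)--(A3) of \cite{YM2}. It also shows that Theorem \ref{aff} has no analogue for cubic operators.

\begin{example}\label{ex2}
Let $C$ be the closed disc of radius $9$ centered at $0\in\R^2$, and put
$$Jx:=(-x_2,x_1),\qquad G(x):=x+20\,(x_1x_2^2,\ x_1^2x_2),\qquad F(x):=\tau Jx+G(x),$$
$$f(x,y):=1-\exp\ip{F(x)}{x-y}.$$
This bifunction is analytic on $\R^2\times\R^2$. Each $f(x,.)$ is pseudoconvex with gradient $F(x)$ at $x$, and $0$ solves $(EP)$. \emph{For all sufficiently large $\tau$,}
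\begin{equation}\label{strong}
f(x,y)+f(y,x)\le-\tfrac12\|x-y\|^2\qquad\forall x,y\in C,
\end{equation}
\emph{but $f$ has no monotone selection on $C$.}

We first prove (\ref{strong}). If $\|h\|=1$ and $\ip{Jz}h=0$, then $z=th$ for some $t$, and
$$\ip{G'(z)h}h=1+120\,t^2h_1^2h_2^2\ge1.$$
By compactness, there is $\delta>0$ such that $\ip{G'(z)h}h\ge1/2$ whenever $z\in C$, $\|h\|=1$ and $|\ip{Jz}h|\le\delta$. Let $\beta$ bound $\|G\|$ and $\|G'\|$ on $C$. Neither $\delta$ nor $\beta$ depends on $\tau$.

Let $x,y\in C$ with $y-x=rh$, $r>0$, $\|h\|=1$. The number $\eta=\ip{Jz}h$ is the same for all $z\in[x,y]$. Put
$$e_1:=r\big(\tau\eta+\ip{G(x)}h\big),\qquad e_2:=-r\big(\tau\eta+\ip{G(y)}h\big).$$
With $\psi(t)=1-\exp(-t)$ we have
$$f(x,y)+f(y,x)=\psi(e_1)+\psi(e_2),\qquad e_1+e_2=-\ip{G(y)-G(x)}{y-x}.$$
Note that $\psi(t)\le t$ for all $t$, and $\psi(t)\le t-t^2/2$ for $t\le0$. If $|\eta|\le\delta$, then $e_1+e_2\le-r^2/2$, and (\ref{strong}) follows. If $|\eta|>\delta$, then one of $e_1,e_2$ is at most $-(\tau\delta-\beta)r$. As soon as $\tau\delta\ge\beta+\sqrt{2\beta+1}$, this gives
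$$\psi(e_1)+\psi(e_2)\le\beta r^2-\tfrac12(\tau\delta-\beta)^2r^2\le-\tfrac12r^2.$$

Next, consider the four points in Table \ref{tab}.
\begin{table}[ht]
\caption{A closed chain with gain greater than one}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline\hline
$x$&$y$&$G(x)$&$\ip{F(x)}{y-x}$&$\ip{F(y)}{y-x}$\\
\hline
$(8,0)$&$(2,2)$&$(8,0)$&$16(\tau-3)$&$16(\tau-40.5)$\\
$(2,2)$&$(0,8)$&$(162,162)$&$16(\tau+40.5)$&$16(\tau+3)$\\
$(0,8)$&$(-1,-1)$&$(0,8)$&$8(\tau-9)$&$8(\tau+26.25)$\\
$(-1,-1)$&$(8,0)$&$(-21,-21)$&$8(\tau-26.25)$&$8(\tau+9)$\\
\hline
\end{tabular}
\end{table}
For $\tau>40.5$ they form a chain from $(8,0)$ to itself. The logarithm of its gain is
$$\lambda(40.5)-\lambda(3)-\lambda(9)-\lambda(26.25),\qquad\textnormal{where }\lambda(t):=\log\frac{\tau+t}{\tau-t}.$$
On $[0,\tau)$ the function $\lambda$ is strictly increasing and convex, with $\lambda(0)=0$. Hence
$$\lambda(3)+\lambda(9)+\lambda(26.25)\le\lambda(38.25)<\lambda(40.5),$$
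and the gain exceeds $1$. By Lemma \ref{ray} and Proposition \ref{chain}(i), no monotone selection exists, continuous or not. Since the inequality is strict, the obstruction persists under small perturbations of $F$.
\end{example}

\section{Conclusion}
With suitable lengths, star-subgradients turn two classes of quasiconvex equilibrium problems into monotone variational inequalities: pseudoconvex minimization with Lipschitz gradient on compact convex sets, and pseudomonotone affine fractional problems. Standard parallel methods then converge without paramonotonicity. For general bifunctions the reduction can fail, and four points in the plane suffice to show this. We do not know whether it can fail for pseudomonotone operators whose components are quadratic polynomials.

\begin{thebibliography}{99}
\bibitem{ASW} S. Artstein-Avidan, S. Sadovsky, K. Wyczesany, A Rockafellar-type theorem for non-traditional costs, Adv. Math. 395 (2022).
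\bibitem{ADSZ} M. Avriel, W.E. Diewert, S. Schaible, I. Zang, Generalized Concavity, Plenum Press, 1988.
\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.
\bibitem{BHS} M. Bianchi, N. Hadjisavvas, S. Schaible, On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, J. Convex Anal. 10 (2003) 149--168.
\bibitem{CR} J.-P. Crouzeix, T. Rapcs\'ak, Integrability of pseudomonotone differentiable maps and the revealed preference problem, J. Convex Anal. 12 (2005) 431--446.
\bibitem{CS} J.-P. Crouzeix, S. Schaible, Generalized monotone affine maps, SIAM J. Matrix Anal. Appl. 17 (1996) 992--997.
\bibitem{Fe} W. Fenchel, Convex Cones, Sets, and Functions, Lecture notes, Princeton University, 1953.
\bibitem{Ha} N. Hadjisavvas, Continuity and maximality properties of pseudomonotone operators, J. Convex Anal. 10 (2003) 465--475.
\bibitem{Jo} R. John, The concave nontransitive consumer, J. Global Optim. 20 (2001) 297--308.
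\bibitem{Kan} Y. Kannai, Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977) 1--56.
\bibitem{Ka} S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, J. Optim. Theory Appl. 18 (1976) 445--454.
\bibitem{Ko} G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747--756.
\bibitem{Kr} N.V. Krylov, A note on quasi-convex functions, arXiv:1711.07105.
\bibitem{Ne} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229--251.
\bibitem{Ro} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{SZ} S. Schaible, I. Zang, On the convexifiability of pseudoconvex $C^2$-functions, Math. Program. 19 (1980) 289--299.
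\bibitem{YM1} L.H. Yen, L.D. Muu, A subgradient method for equilibrium problems involving quasiconvex bifunction, Oper. Res. Lett. 48 (2020) 579--583.
\bibitem{YM2} L.H. Yen, L.D. Muu, A parallel subgradient projection algorithm for quasiconvex equilibrium problems under the intersection of convex sets, Optimization (2021), doi:10.1080/02331934.2021.1946057; arXiv:2010.00186.
\bibitem{YP} N.D. Yen, T.D. Phuong, Connectedness and stability of the solution sets in linear fractional vector optimization problems, in: F. Giannessi (Ed.), Vector Variational Inequalities and Vector Equilibria, Kluwer, 2000, 479--489.
\end{thebibliography}

\end{document}
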